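\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\nt}{\mathit{not}\ }
\newcommand{\nn}{\mathit{not}\ \mathit{not}\ }
\newcommand{\var}{\mathit{var}}
\newcommand{\TOP}{\mathrm{TOP}}

\title{Every Extra Variable, up to $o(\log n)$, Makes Canonical Logic Programs Strictly More Succinct}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Canonical programs} (CP) are nondisjunctive logic programs whose bodies may contain $\mathit{not}$ and $\mathit{not\ not}$. We ask how much a \emph{single} extra variable can shorten such a program. For propositional formulas and for CNFs the saving is at most polynomial. For CP it is superpolynomial, and the next variable brings such a saving again. For every $a=o(\log n)$ there is a (non-explicit) problem on $n$ variables that has loop-free programs of size $O(n^3)$ with $a+1$ extra variables, but needs $n^{\Omega(\log n/(a+\log\log n))}$ rules with $a$ extra variables. Loop-free programs with $a$ extra variables need $2^{n^{\Omega(1)}}$ rules. For $a=0$ the problem is the disjunction of a 3-CNF and a 3-DNF, and it shows that polynomial size CP is closed under neither union nor complement. We also give programs of size $O(n^3)$ for PARITY, which refute the lower bound claimed by Shen and Zhao. Their conclusion that CP and propositional formulas are succinctly incomparable (assuming $\mathsf{P}\nsubseteq\mathsf{NC^1/poly}$) follows from our bound instead.
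\end{abstract}

\section{Introduction}
Logic programs under the answer set semantics \cite{GL} and \emph{propositional formulas} (PF) are two standard languages for describing the solutions of a search problem. They can be compared by \emph{succinctness} \cite{GKPS}, that is, by asking which problems have polynomial size descriptions in each.

Lin and Zhao \cite{LZ} translate a normal program into formulas over the same variables, at a possibly exponential cost. Lifschitz and Razborov \cite{LR} proved that no such translation has polynomial size, unless $\mathsf{P}\subseteq\mathsf{NC^1/poly}$. Shen and Zhao \cite{SZ} considered the opposite direction for \emph{canonical programs} (CP). They claimed that PARITY needs exponential size in CP, and concluded that CP and PF are succinctly incomparable. An exponential bound for PARITY is announced again in \cite{SZ24}. As we show in Section \ref{sec:parity}, however, PARITY has canonical programs of cubic size. The separation therefore needs a different problem.

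These comparisons forbid new variables. Shen and Zhao motivate this by observing that one more variable can make the search space twice as large. In classical logic one variable buys little in return. Eliminating it from a formula roughly doubles the size, and eliminating it from a CNF by resolution at most squares the size. For instance, with $a$ extra variables the CNF size of PARITY is $2^{n/(a+1)}$ up to polynomial factors \cite{EKMS}. The elimination of variables from programs is studied under the name \emph{forgetting} \cite{GKL}, often with requirements stronger than preserving the answer sets. We require only the latter, and ask: \emph{Can one extra variable shorten a canonical program superpolynomially, and if so, can the next one do it again?}

The answer to both questions is \emph{yes}. For every $a=o(\log n)$ we construct a problem $\TOP^a$ which has programs of size $O(n^3)$ with $a+1$ extra variables, but needs
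$$n^{\Omega(\log n/(a+\log\log n))}$$
rules with $a$ extra variables. For loop-free programs the lower bound is $2^{n^{\Omega(1)}}$. The problem is defined from a randomly chosen hypergraph, so the result is non-uniform, like the definition of succinctness in \cite{SZ}. We know of no earlier hierarchy of this kind.

The proof rests on the two ways in which a program can reject a set of variables: some member of the set has no derivation, or some rule is violated. In $\TOP^a$ there are $2^{a+1}$ hypergraphs, arranged in levels, and an input is accepted if the highest level in which it contains an edge is even. We show that the derivations of a small program cannot reliably notice a new edge. So when we put an edge into an odd level, the program has to violate a rule. We then put an edge into the next even level and keep that rule violated. This uses up one truth assignment to the extra variables, and after $2^a$ rounds none is left.

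Several ingredients are borrowed. Alternating between accepted and rejected inputs is the mind change technique for the Boolean hierarchy \cite{Cai}, and our outer function is Beigel's ODD-MAX-BIT \cite{Bei}, negated. Comparing a restricted device with a random table goes back to Andreev \cite{And}. Lemma \ref{lem:influence} adapts the Satisfiability Coding Lemma of Paturi, Pudl\'ak and Zane \cite{PPZ} to large alphabets.

Viewed as a model of computation, polynomial size CP turns out to lack two basic closure properties. The problem $\TOP^0$ is the disjunction of a 3-CNF and a 3-DNF. Both disjuncts have small programs, and so does the complement of $\TOP^0$, but $\TOP^0$ does not. The clause length 3 is the least possible here.

Section \ref{sec:background} fixes the notation and deals with PARITY. Section \ref{sec:boxes} proves two combinatorial lemmas and defines $\TOP$. The lower bound and the main theorem are in Section \ref{sec:lower}. Section \ref{sec:more} derives the consequences for closure properties and causal theories, and Section \ref{sec:conclusions} lists what remains open.

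\section{Background}\label{sec:background}
We write $[r]=\{1,\dots,r\}$. Logarithms are to base 2.

\subsection{Canonical Programs}
We follow \cite{LTT,SZ}. A \emph{rule element} is $\top$, $\bot$, $v$, $\nt v$ or $\nn v$, where $v$ is a variable. A \emph{rule} has the form $h\leftarrow B$, where the \emph{head} $h$ is a variable or $\bot$, and the \emph{body} $B$ is a finite set of rule elements. By $\var(B)$ we denote the set of those elements of $B$ that are plain variables. A \emph{(canonical) program} $\Pi$ is a finite set of rules, and its \emph{size} $|\Pi|$ is the number of rules.

A set of variables $I$ satisfies $v$ and $\nn v$ if $v\in I$, and satisfies $\nt v$ otherwise. It always satisfies $\top$ and never $\bot$. It \emph{violates} $h\leftarrow B$ if $I\models B$ and $I\nvDash h$, and it is \emph{closed} if it violates no rule of $\Pi$. The reduct $\Pi^I$ replaces every element $\nt v$ or $\nn v$ by its truth value in $I$. The set $I$ is an \emph{answer set} if it is the least set closed under $\Pi^I$.

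Call $I$ \emph{derivable} if it can be listed as $v_1,\dots,v_m$ so that each $v_t$ is the head of a rule $v_t\leftarrow B$ with $I\models B$ and $\var(B)\subseteq\{v_1,\dots,v_{t-1}\}$. A set $I$ is closed under $\Pi$ iff it is closed under $\Pi^I$, and the least set closed under $\Pi^I$ is obtained by applying rules one at a time. This gives the following standard fact (cf.\ \cite{Fag}).

\begin{proposition}\label{prop:answer}
A set is an answer set of $\Pi$ iff it is closed and derivable.
\end{proposition}

A program is \emph{loop-free} if the graph with an arc from $h$ to each member of $\var(B)$, for every rule $h\leftarrow B$, has no cycle.

\subsection{Representation with Extra Variables}
We identify strings of length $n$ with subsets of a set $V$ of $n$ variables.

\begin{definition}[Extra Variables]
Let $A$ be a set of $a$ variables outside $V$. A program whose variables lie in $V\cup A$ \emph{represents $L\subseteq\{0,1\}^n$ with $a$ extra variables} if
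$$L=\{I\cap V: I\text{ is an answer set of the program}\}.$$
For a function $a=a(n)$, Poly-CP$[a]$ is the class of problems whose strings of length $n$ are represented with $a(n)$ extra variables by programs of size $n^{O(1)}$. We write Poly-CP for Poly-CP$[0]$.
\end{definition}

A string may extend to several answer sets, so our lower bounds also hold under the stricter convention that the extension is unique. Two formalisms are \emph{succinctly incomparable} if each represents some problem in polynomial size that the other does not, with no extra variables on either side.

\subsection{PARITY Has Small Programs}\label{sec:parity}
PARITY consists of the strings with an odd number of 1's. Theorem 4.1 of \cite{SZ} asserts that it is not in Poly-CP.

\begin{theorem}[PARITY$\in$Poly-CP]\label{thm:parity}
PARITY has canonical programs of size $O(n^3)$ without extra variables.
\end{theorem}
\begin{proof}
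Let $V=\{v_1,\dots,v_n\}$ and $N(i,j)=\{\nt v_t:i<t<j\}$. Take the following rules, with $i,j,l\in[n]$:
$$\begin{array}{ll}
\bot\leftarrow N(0,n+1), &\\
v_i\leftarrow N(0,i),\ \nn v_i, &\\
v_l\leftarrow v_i,\ N(i,j),\ \nn v_j,\ N(j,l),\ \nn v_l & (i<j<l),\\
v_i\leftarrow v_j,\ N(j,n+1),\ \nn v_i & (i<j).
\end{array}$$
The closed sets are exactly the nonempty ones. Given a nonempty $I$, the second line derives its first member, and the third line then derives its third, fifth, \dots\ members. The fourth line applies only when the last member has been derived, and it then derives all the others. So $I$ is derivable iff $|I|$ is odd.
\end{proof}

The gap in \cite{SZ} is in the proof of Proposition 4.4 of the arXiv version, which replaces the variables in the body of a rule $x\leftarrow B$ by their double negations. In direction ($\Leftarrow$), case (ii), an induction hypothesis about the members of $\var(B)$ is applied to the members of another body, which may contain $x$ itself.

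\section{Boxes, Simple Sets and the TOP Problem}\label{sec:boxes}
\subsection{Boxes}
Let $X=\prod_b X_b$ be a finite product set with uniform measure $\mu$. A \emph{box} is a subset $R=\prod_b R_b$, and the $R_b$ are its \emph{sides}. Since $1-t\leq\log(1/t)$ for $0<t\leq1$,
\begin{equation}\label{eq:sides}
\mu(R)\geq2^{-\lambda}\quad\text{implies}\quad\sum_b\bigl(1-|R_b|/|X_b|\bigr)\leq\lambda.
\end{equation}
For $x\in X$ and a set $e$ of coordinates, $x^e$ is the random point obtained from $x$ by choosing the coordinates in $e$ afresh, uniformly. The next lemma says that few points outside a union of large boxes can enter it in many directions.

\begin{lemma}\label{lem:influence}
Let $U\subseteq X$ be the complement of a union of boxes, each of measure at least $2^{-\lambda}$. Let $M$ be a family of disjoint sets of coordinates, and put $\sigma(x)=\sum_{e\in M}\Pr[x^e\notin U]$. Then
$$\mu\{x\in U:\sigma(x)>\lambda(\lambda+1)\}\leq2^{-\lambda}.$$
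\end{lemma}
\begin{proof}
Adding sets to $M$ can only increase $\sigma$, and merging several coordinates into one preserves boxes. So we may assume that the coordinates are $1,\dots,m$ and that $M$ consists of all singletons.

Choose independently two uniform points $x,y\in X$ and a uniform ordering $\pi$ of $[m]$. A \emph{hybrid} is a point that agrees with $x$ or with $y$ in each coordinate. For $x\in U$, call $t$ \emph{forced} if $U$ contains no hybrid that agrees with $x$ on all coordinates before $t$ and with $y$ at $t$. Let $F$ be the number of forced coordinates. We claim that
\begin{equation}\label{eq:kraft}
\mathbb{E}\bigl[\mathbf{1}_U(x)\,2^F\bigr]\leq1.
\end{equation}
To see this, generate $x$ and $y$ from independent uniform $z^0,z^1\in X$ and $\xi\in\{0,1\}^m$, by putting $x_t=z_t^{\xi_t}$ and $y_t=z_t^{1-\xi_t}$. Fix $z^0,z^1,\pi$, and let $S$ be the set of $\xi$ for which $x\in U$. If $S\neq\emptyset$, choose bits in the order $\pi$, each uniformly among the values that still allow an extension to a member of $S$. This produces $\xi\in S$ with probability $2^{F-m}$. These probabilities sum to 1, which proves (\ref{eq:kraft}).

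Now fix $x\in U$, a coordinate $t$, and a value $y_t$ such that replacing $x_t$ by $y_t$ moves $x$ into one of the boxes, say $R$. Let $Q=\{b\neq t:y_b\notin R_b\}$. If all of $Q$ comes before $t$, then every hybrid in the definition above lies in $R$, so $t$ is forced. By (\ref{eq:sides}) we have $\mathbb{E}|Q|\leq\lambda$. Hence $t$ is forced with probability at least $\mathbb{E}[1/(|Q|+1)]\geq1/(\lambda+1)$.

Averaging over $y_t$ and summing over $t$ gives $\mathbb{E}[F\mid x]\geq\sigma(x)/(\lambda+1)$. By Jensen's inequality and (\ref{eq:kraft}),
$\mathbb{E}[\mathbf{1}_U(x)2^{\sigma(x)/(\lambda+1)}]\leq1$. The lemma follows by Markov's inequality.
\end{proof}

\subsection{Simple Sets}
A \emph{plane} of $[r]^3$ is obtained by fixing one coordinate, and a \emph{line} by fixing two. A \emph{guard} is a union of $3r$ possibly empty boxes, one inside each plane. There are at most $(2^{2r})^{3r}=2^{6r^2}$ guards.

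A \emph{Horn rule} over a set of letters derives one letter from a set of letters. Consider a nonempty set of at most $r^{1/4}$ letters, together with at most $r^{1/4}$ Horn rules, each carrying a guard. They define the set of all $y\in[r]^3$ such that the rules whose guards contain $y$ derive every letter, starting from the empty set. A set that can be defined in this way is \emph{simple}. Every box in $[r]^3$ is a guard, and hence is simple (use one letter and one rule).

\begin{lemma}\label{lem:hypergraph}
For all sufficiently large $r$ there is $H\subseteq[r]^3$ such that
\begin{enumerate}[(i)]
\item every line contains at most $2r^{3/4}$ points of $H$;
\item $H$ meets every simple set of size at least $r^{23/8}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put each point into $H$ independently with probability $r^{-1/4}$. By the Chernoff bound, (i) fails with probability at most $3r^2\exp(-r^{3/4}/3)$.

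Let $q=\lfloor r^{1/4}\rfloor$. By adding rules with empty guards, we may assume that a simple set is defined by exactly $q$ rules. So for large $r$ there are at most $q\,(q\,2^q\,2^{6r^2})^q\leq2^{7r^{9/4}}$ simple sets. A set of size at least $r^{23/8}$ is missed with probability at most $\exp(-r^{21/8})$. As $21/8>9/4$, both failure probabilities tend to 0.
\end{proof}

\subsection{The TOP Problem}
From now on, let $\varepsilon=10^{-4}$, let $n$ be sufficiently large, and let $a$ be an integer with $0\leq a\leq\varepsilon\log n$. Put
$$J=2^a,\qquad r=\lfloor(n/(6J))^{1/3}\rfloor,$$
so that $n^{1/4}\leq r\leq n$. Fix a set $H$ as in Lemma \ref{lem:hypergraph}. Give $6Jr^3$ of the variables in $V$ the names
$$v(i,j,p,u,d),\qquad i\in[2J],\quad j\in[3],\quad p,u,d\in[r].$$
We call $i$ the \emph{level}, $j$ the \emph{part} and $u$ the \emph{label} of the variable. The indices $p$ and $d$ only provide copies.

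An \emph{edge of level $i$} is a set of three variables of level $i$, one from each part, whose labels, in the order of the parts, form a point of $H$. The \emph{height} of $I\subseteq V$ is the largest level of an edge contained in $I$, or 0 if $I$ contains no edge. Define
$$\TOP^a_n=\{I\subseteq V:\text{the height of $I$ is even}\}.$$
The problem $\TOP^a$ is the union of these sets over all large $n$, where $a$ may depend on $n$.

\begin{proposition}\label{prop:upper}
$\TOP^a_n$ has a formula of size $O(n^3)$. It is also represented with $a+1$ extra variables by a loop-free program of size $O(n^3)$, in which each string extends to at most one answer set.
\end{proposition}
\begin{proof}
There are at most $2Jr^9$ edges. Let $\psi_i$ be the 3-DNF whose terms are the edges of level $i$. The required formula is
$$(\cdots(((\neg\psi_1\vee\psi_2)\wedge\neg\psi_3)\vee\psi_4)\cdots)\vee\psi_{2J}.$$

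For the program, let $A$ have $a+1$ members and choose distinct subsets $Z_0=\emptyset,Z_1,\dots,Z_J$ of $A$. Put $K_i=\{\nn z:z\in Z_i\}\cup\{\nt z:z\in A\setminus Z_i\}$, and take the rules
$$\begin{array}{ll}
v\leftarrow\nn v & (v\in V),\\
z\leftarrow E,\ K_i & (1\leq i\leq J,\ z\in Z_i,\ E\text{ an edge of level }2i),\\
\bot\leftarrow E,\ K_i & (0\leq i<J,\ E\text{ an edge of level above }2i).
\end{array}$$
This program is loop-free and has at most $n+4J^2r^9\leq n+n^3$ rules. For $I\subseteq V$ and $Z\subseteq A$, the set $I\cup Z$ is derivable iff $Z=Z_i$ for some $i$ such that $i=0$ or $I$ contains an edge of level $2i$. It is then closed iff $I$ has height $2i$.
\end{proof}

\section{General Lower Bound for TOP Programs}\label{sec:lower}
The program above uses $2^a+1$ assignments to its extra variables. We now show that the $2^a$ assignments to $a$ variables are not enough.

\subsection{Narrow Programs}
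Let $w\geq0$ and $\lambda\geq2$ be integers, put $k=2^{17}J^2\lambda^6$, and assume
\begin{equation}\label{eq:parameters}
(7Jk)^{w+4}\leq r^{1/4}.
\end{equation}
We choose $w$ and $\lambda$ in Section \ref{sec:main}. Note that (\ref{eq:parameters}) implies
\begin{equation}\label{eq:consequences}
k\leq r,\qquad128J\leq r^{1/8},\qquad16Jk^3\leq r^{1/4}.
\end{equation}

A \emph{block} is a triple $b=(i,j,p)$ with $i\in[2J]$, $j\in[3]$ and $p\in[k]$. It has level $i$ and part $j$. A \emph{selection} picks, for every block $b=(i,j,p)$ and label $u$, one of the $r$ variables $v(i,j,p,u,d)$. We denote the selected variable by $v_{b,u}$.

A program is \emph{$w$-narrow} if there is a selection with the following property: for every rule $h\leftarrow B$, if all members of $\var(B)\cap V$ are selected, then there are at most $w$ of them. This puts no restriction on negated, doubly negated or extra variables.

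\begin{lemma}\label{lem:narrow}
Every program of size at most $r^w$ is $w$-narrow. Every loop-free program has the same answer sets as a $0$-narrow program of no larger size.
\end{lemma}
\begin{proof}
A uniformly random selection contains $w+1$ given variables with probability at most $r^{-w-1}$. A union bound over the rules proves the first claim.

For the second, replace each $v\in\var(B)$ by $\nn v$ in every body $B$. The closed sets do not change, and derivable sets stay derivable. Conversely, a set that is derivable in the new program can be derived in the old one by listing its members along the acyclic dependency graph.
\end{proof}

\begin{proposition}\label{prop:core}
Assume (\ref{eq:parameters}). No $w$-narrow program of size at most $2^\lambda/r^4$ represents $\TOP^a_n$ with $a$ extra variables.
\end{proposition}

\subsection{Proof of Proposition \ref{prop:core}}
Suppose that $\Pi$ is such a program, with extra variables $A$ and size $s\leq2^\lambda/r^4$. Fix a selection that witnesses its narrowness. We consider only inputs with exactly one selected variable from each block. Thus a \emph{point} $x$ assigns a label $x_b\in[r]$ to every block $b$, and stands for
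$$I_x=\{v_{b,x_b}:b\text{ a block}\}.$$
The height of $x$ is that of $I_x$. For fixed $Z\subseteq A$, whether $I_x\cup Z$ satisfies a given rule element depends on at most one coordinate of $x$. Hence any conjunction of such conditions and their negations defines a box of points.

For a nonempty box $X$, put
$$\Phi(X)=\sum_b\min\{1,\log(r/|X_b|)\}.$$
For nonempty boxes $X'\subseteq X$ we have
\begin{equation}\label{eq:potential}
\Phi(X')\leq\Phi(X)+\log(|X|/|X'|).
\end{equation}
A block $b$ is \emph{fixed} in $X$ if $|X_b|=1$, and \emph{free} if $|X_b|>r/2$. For $0\leq i\leq J$, we call $X$ an \emph{$i$-box} if
\begin{enumerate}[(a)]
\item every block is fixed or free;
\item the set of variables determined by the fixed blocks has height $2i$;
\item $\Phi(X)\leq i(\lambda+3)$.
\end{enumerate}
The set of all points is a 0-box. An $i$-box has at most $J(\lambda+3)\leq k/2$ fixed blocks.

\subsubsection{Derivations Miss a New Edge}
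\begin{lemma}\label{lem:miss}
Let $X$ be an $i$-box with $i<J$, let $\mu$ be its uniform measure, and let $Z\subseteq A$. Suppose that $Y\subseteq X$ has $\mu(Y)\geq1/(2J)$, and that for every $x\in Y$ the height of $x$ is $2i$ and $I_x\cup Z$ is derivable. Then
$$\mu\{x\in X:x\text{ has height }2i+1\text{ and }I_x\cup Z\text{ is derivable}\}\geq r^{-4}.$$
\end{lemma}
\begin{proof}
We shall find three blocks of level $2i+1$ such that, when only these vary, the derivable points often include a large simple set.

\emph{Step 1: types and cells.} For a rule $\rho=(h\leftarrow B)$ let
$$R_\rho=\{x\in X:I_x\cup Z\models B\text{ and }h\in I_x\cup Z\}.$$
This is a box. We ignore the rules for which it is empty. Take the blocks and the members of $Z$ as letters, so that there are at most $6Jk+a\leq7Jk$ letters. The \emph{type} of $\rho$ is the Horn rule obtained from $h\leftarrow\var(B)$ by replacing each $v_{b,u}$ by $b$. By narrowness, the number of types is at most
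$$7Jk\cdot(6Jk+1)^w\cdot2^a\leq(7Jk)^{w+2}\leq r^{1/4}.$$
The members of $I_x\cup Z$ correspond one-to-one to the letters. Therefore:
\begin{quote}
$(*)$ $I_x\cup Z$ is derivable iff the types of the rules $\rho$ with $x\in R_\rho$ derive every letter.
\end{quote}
Call $\rho$ \emph{large} if $\mu(R_\rho)\geq2^{-\lambda}$. Order the rules arbitrarily. For a large $\rho$, let $U_\rho$ be the complement in $X$ of the union of the boxes of all earlier large rules of the same type. The \emph{cell} of $\rho$ is $C_\rho=R_\rho\cap U_\rho$. Cells of the same type are disjoint.

\emph{Step 2: unstable pairs.} Let $m=k/2$. For $j\in[3]$, choose a set $P_j$ of $m$ free blocks of level $2i+1$ and part $j$. Partition each of $P_1\times P_2$, $P_1\times P_3$ and $P_2\times P_3$ into $m$ perfect matchings. Call $x\in X$ \emph{exceptional} if
\begin{itemize}
\item $x\in R_\rho$ for some $\rho$ that is not large, or
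\item for some large $\rho$ and one of the $3m$ matchings $M$, we have $x\in U_\rho$ and $\sum_{e\in M}\Pr[x^e\notin U_\rho]>\lambda(\lambda+1)$.
\end{itemize}
By Lemma \ref{lem:influence} and (\ref{eq:consequences}), the exceptional points have measure at most
$$(3m+1)s2^{-\lambda}\leq(3m+1)r^{-4}\leq1/(4J).$$

Let $x\in C_\rho$ be non-exceptional. Applying (\ref{eq:sides}) to $R_\rho$, we get for each of the matchings $M$ that
$$\sum_{e\in M}\Pr[x^e\notin C_\rho]\leq\lambda+\lambda(\lambda+1)\leq2\lambda^2.$$
Call a pair $e$ \emph{unstable} for $(x,\rho)$ if $\Pr[x^e\notin C_\rho]\geq1/2$. Each matching has at most $4\lambda^2$ unstable pairs, so each of the three products has at most $4\lambda^2m$.

A triple in $P_1\times P_2\times P_3$ is \emph{bad} for $(x,\rho)$ if all three of its pairs are unstable. The Loomis--Whitney inequality \cite{LW} says that the squared size of a set of triples is at most the product of the sizes of its three projections to pairs. So at most $(4\lambda^2m)^{3/2}$ triples are bad for $(x,\rho)$.

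\emph{Step 3: choosing three blocks.} Let $x\in Y$ be non-exceptional. By $(*)$, we can choose one rule for each letter so that all their boxes contain $x$ and their types derive every letter. These rules are large. Replace each by the first large rule of the same type whose box contains $x$. We obtain at most $7Jk=14Jm$ rules whose \emph{cells} contain $x$. Call them the \emph{certificate} of $x$.

A triple is \emph{good} for $x$ if it is not bad for $(x,\rho)$ for any $\rho$ in the certificate. Since $\sqrt m=256J\lambda^3$, the number of triples that are not good for $x$ is at most
$$14Jm\,(4\lambda^2m)^{3/2}=112J\lambda^3m^{5/2}<m^3/2.$$
The non-exceptional points of $Y$ have measure at least $1/(4J)$. By averaging, one triple $T$ is good for all points of some set $Y'$ of them with $\mu(Y')\geq1/(8J)$.

\emph{Step 4: a simple set in each rich fibre.} A \emph{fibre} is a subset of $X$ obtained by fixing all coordinates outside $T$. Through its coordinates in $T$ we identify a fibre with a box in $[r]^3$. All fibres have the same size, which lies between $r^3/8$ and $r^3$. Call a fibre \emph{rich} if at least a $1/(16J)$ fraction of it lies in $Y'$. As $\mu(Y')\geq1/(8J)$, at least a $1/(16J)$ fraction of the fibres are rich.

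Fix a rich fibre $F$. We give each type $\alpha$ a guard. For every plane $P$ that meets $F$, at most one cell $C_\rho$ of type $\alpha$ contains more than half of $P\cap F$. If there is one, put the box $R_\rho\cap P\cap F$ into the guard of $\alpha$. Let $G\subseteq F$ be the simple set defined by the types with these guards.

Every point of the guard of $\alpha$ lies in the box of a rule of type $\alpha$. So by $(*)$, $I_x\cup Z$ is derivable for all $x\in G$.

Moreover, $Y'\cap F\subseteq G$. Indeed, let $x\in Y'\cap F$ and let $\rho$ be in its certificate. Some pair $e$ in $T$ is not unstable for $(x,\rho)$. Let $P$ be the plane through $x$ in which the coordinates in $e$ vary. Then $C_\rho$ contains more than half of $P\cap F$, so $x$ lies in the guard of the type of $\rho$. This holds for the whole certificate, and hence $x\in G$.

It follows that $|G|\geq r^3/(128J)\geq r^{23/8}$. By Lemma \ref{lem:hypergraph}(ii), $G$ contains a point $x$ whose labels in $T$ form a point of $H$. Thus $I_x$ contains an edge of level $2i+1$. On all higher levels $x$ agrees with the points of $Y'\cap F$, so its height is exactly $2i+1$.

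Every rich fibre contains such a point. These points have measure at least $1/(16Jr^3)\geq r^{-4}$.
\end{proof}

\subsubsection{Using Up One Assignment}
Say that $Z\subseteq A$ is \emph{dead} on a box $X$ if there is no $x\in X$ for which $I_x\cup Z$ is closed.

\begin{lemma}\label{lem:step}
Let $X$ be an $i$-box with $i<J$. Then there are an $(i+1)$-box $X'\subseteq X$ and a set $Z\subseteq A$ that is dead on $X'$ but not on $X$.
\end{lemma}
\begin{proof}
Let $\mu$ be uniform on $X$. Consider three blocks, one from each part of a level above $2i$. If all three are fixed, they do not give an edge, by (b). Otherwise one of them is free. Conditioning on the other two and using Lemma \ref{lem:hypergraph}(i), we see that they give an edge with probability at most $4r^{-1/4}$. There are at most $2Jk^3$ such triples. So by (\ref{eq:consequences}), at least half of the points of $X$ have height exactly $2i$.

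Each of these points extends to an answer set, and $A$ has $J$ subsets. Hence there is $Z\subseteq A$ such that the points $x$ of height $2i$ for which $I_x\cup Z$ is an answer set have measure at least $1/(2J)$. In particular, $Z$ is not dead on $X$.

By Lemma \ref{lem:miss}, the points $x$ of height $2i+1$ for which $I_x\cup Z$ is derivable have measure at least $r^{-4}$. For these points $I_x\notin\TOP^a_n$, so by Proposition \ref{prop:answer} the set $I_x\cup Z$ violates a rule. Some single rule is violated for a set of them of measure at least $r^{-4}/s\geq2^{-\lambda}$. Let $R$ be the box of \emph{all} $x\in X$ for which $I_x\cup Z$ violates this rule. Then $Z$ is dead on $R$, and $R$ contains a point $y$ of height $2i+1$. By (\ref{eq:potential}), $\Phi(R)\leq\Phi(X)+\lambda$.

Replace every side $R_b$ of size at most $r/2$ by $\{y_b\}$. This does not change $\Phi$. Now every block is fixed or free, and at most $k/2$ are fixed. Choose a free block from each part of level $2i+2$. The product of their sides is a simple set of size more than $r^3/8$, so it contains a point of $H$ by Lemma \ref{lem:hypergraph}(ii). Fix the three blocks to the labels of this point, and call the resulting box $X'$.

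We have $\Phi(X')\leq\Phi(X)+\lambda+3$. The fixed blocks of $X'$ give an edge of level $2i+2$. On higher levels they agree with $y$, so they give no edge there. Hence $X'$ is an $(i+1)$-box, and $Z$ is dead on it.
\end{proof}

To prove Proposition \ref{prop:core}, start with the box of all points and apply Lemma \ref{lem:step} $J$ times. A set that is dead on a box is dead on every smaller box, so the $J$ sets $Z$ obtained are distinct. Thus all $2^a=J$ subsets of $A$ are dead on the final $J$-box. But the points of this box have height $2J$, so each of them must extend to an answer set. This is a contradiction. \qed

\subsection{The Main Results}\label{sec:main}
\begin{theorem}[Main Theorem]\label{thm:main}
Let $\varepsilon=10^{-4}$. For all sufficiently large $n$ and all integers $a$ with $0\leq a\leq\varepsilon\log n$:
\begin{enumerate}[(i)]
\item $\TOP^a_n$ is represented with $a+1$ extra variables by a loop-free canonical program of size $O(n^3)$;
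\item every canonical program that represents it with $a$ extra variables has size greater than $n^{\varepsilon\log n/(a+\log\log n)}$;
\item every loop-free canonical program that represents it with $a$ extra variables has size greater than $2^{n^\varepsilon}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Proposition \ref{prop:upper}. Put $\ell=\log r$. Then $\frac14\log n\leq\ell\leq\log n$ and $a\leq4\varepsilon\ell$. Note also that $7Jk\leq2^{20}J^3\lambda^6$.

(ii) Let $t=\ell/(52(a+\log\ell))$, which is at least 10 for large $n$. Take $w=\lfloor t\rfloor-4\geq t/2$ and $\lambda=\lceil(w+4)\ell\rceil\leq\ell^2$. For large $n$,
$$\log(7Jk)\leq20+3a+12\log\ell\leq13(a+\log\ell),$$
so (\ref{eq:parameters}) holds. A program of size at most $r^w$ is $w$-narrow by Lemma \ref{lem:narrow}, and $r^w\leq2^\lambda/r^4$. By Proposition \ref{prop:core}, it does not represent $\TOP^a_n$ with $a$ extra variables. Finally,
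$$\log(r^w)\geq\frac{\ell^2}{104(a+\log\ell)}\geq\frac{\log^2n}{1664(a+\log\log n)}.$$

(iii) Take $w=0$ and $\lambda=\lfloor r^{1/100}\rfloor$. For large $n$ we have $7Jk\leq2^{20}r^{12\varepsilon+0.06}\leq r^{1/16}$, so (\ref{eq:parameters}) holds. By Lemma \ref{lem:narrow} and Proposition \ref{prop:core}, the size exceeds $2^\lambda/r^4$. This is at least $2^{n^\varepsilon}$ for large $n$.
\end{proof}

\begin{corollary}[Strict Hierarchy]
For every function $a(n)=o(\log n)$, and in particular for every constant $a$,
$$\text{Poly-CP}[a]\subsetneq\text{Poly-CP}[a+1].$$
\end{corollary}

Assuming $\mathsf{P}\nsubseteq\mathsf{NC^1/poly}$, some problem has polynomial size normal programs but no polynomial size formulas \cite{LR}. In the other direction, $\TOP^0$ has polynomial size formulas and is not in Poly-CP. So the statement in the title of \cite{SZ} is correct.

\begin{corollary}
If $\mathsf{P}\nsubseteq\mathsf{NC^1/poly}$, then CP and PF are succinctly incomparable.
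\end{corollary}

\section{Discussion and Further Results}\label{sec:more}
We now look more closely at the bottom of the hierarchy. For $a=0$ there are two levels, and $\TOP^0_n$ is the set of models of $\neg\psi_1\vee\psi_2$, the disjunction of a 3-CNF and a 3-DNF.

\subsection{Union and Complement}
We first show that clauses of length 2 would not suffice for the lower bound.

\begin{proposition}\label{prop:two}
Let $\varphi$ be a 2-CNF and $\psi$ a DNF with $q$ terms, both on $n$ variables. Then $\varphi\vee\psi$ is represented by a loop-free program of size $O(n^3+nq)$ without extra variables.
\end{proposition}
\begin{proof}
We may assume that $\varphi$ has no empty clause. For $0\leq i<j\leq n+1$, consider the literals $v_i$ (if $i\geq1$), $v_j$ (if $j\leq n$), and $\neg v_t$ for $i<t<j$. Let $\gamma_{ij}$ be their conjunction with all clauses of $\varphi$ that mention one of their variables. Each such clause has at most one other variable, so $\gamma_{ij}$ is equivalent to $\bot$ or to a conjunction of literals.

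Write conjunctions of literals as bodies, using $\nn v$ for $v$ and $\nt v$ for $\neg v$. Take the rules
$$\begin{array}{ll}
v_j\leftarrow\gamma_{ij},\ \gamma_{jl} & (0\leq i<j<l\leq n+1),\\
v_j\leftarrow\nn v_j,\ \tau & (j\in[n],\ \tau\text{ a term of }\psi).
\end{array}$$
If $\emptyset\nvDash\varphi\vee\psi$, add $\bot\leftarrow\nt v_1,\dots,\nt v_n$.

Every nonempty $I$ is closed. If $I\models\psi$, it is derivable. Otherwise it is derivable iff it satisfies $\gamma_{ij}$ for all consecutive members $i<j$ of $\{0,n+1\}\cup\{t:v_t\in I\}$, that is, iff $I\models\varphi$.
\end{proof}

\begin{theorem}[Non-Closure]
Poly-CP is closed under neither union nor complement.
\end{theorem}
\begin{proof}
The formula $\neg\psi_1$ is represented by the rules $v\leftarrow\nn v$ for $v\in V$ and $\bot\leftarrow E$ for the edges $E$ of level 1. The formulas $\psi_1$ and $\psi_2$ have polynomial size programs by Proposition \ref{prop:two}, applied with an unsatisfiable $\varphi$. Adding $\bot\leftarrow E$ for the edges $E$ of level 2 to the program for $\psi_1$ gives a program for $\psi_1\wedge\neg\psi_2$.

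So $\TOP^0$ is the union of two problems in Poly-CP, and its complement is in Poly-CP. By Theorem \ref{thm:main}(ii), it is not itself in Poly-CP.
\end{proof}

\subsection{Simple Definite Causal Theories (SDT)}
A theory in SDT is a set of rules $l\Leftarrow G$, where $l$ is a literal or $\bot$ and $G$ is a conjunction of literals. Its size is the number of rules. An assignment $I$ is a model if it is the only assignment satisfying the heads of all rules whose bodies hold in $I$. The following was conjectured in \cite{SZ}.

\begin{theorem}
SDT and CP are succinctly incomparable.
\end{theorem}
\begin{proof}
PARITY is in Poly-CP by Theorem \ref{thm:parity}. It has no polynomial size theories in SDT \cite[Theorem 5.3]{SZ}. That result is not affected by the gap discussed in Section \ref{sec:parity}: such a theory is always equivalent to its completion, which has constant depth, and PARITY$\notin\mathsf{AC^0}$.

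For the other direction, pad the strings of $\TOP^0_n$ with 0's to length $n^4$. Assign a distinct padding variable $y_E$ to each edge $E$ of level 1, and take the rules
$$\begin{array}{ll}
v\Leftarrow v,\quad\neg v\Leftarrow\neg v & (v\in V),\\
\neg y_E\Leftarrow\neg v & (v\in E),\\
\neg y_E\Leftarrow\bigwedge E' & (E'\text{ an edge of level }2),
\end{array}$$
together with $\neg y\Leftarrow\top$ for the remaining padding variables $y$. This theory has polynomial size, and its models are exactly the padded strings.

Given a program for the padded strings, replace $\nt y$ by $\top$ for every padding variable $y$, and replace the heads and elements $y$ and $\nn y$ by $\bot$. The result represents $\TOP^0_n$ without extra variables, so its size is superpolynomial.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
As long as there are $o(\log n)$ extra variables, each further one can shorten canonical programs superpolynomially, and loop-free programs exponentially. In particular, it is a disjunction of a 3-CNF and a 3-DNF, and not PARITY, that we can use to separate formulas from canonical programs.

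Our bound for programs with loops is quasi-polynomial. It does not restore the \emph{exponential} gap claimed in \cite{SZ}, which we leave open. We also do not know whether a single extra variable still matters beyond the logarithmic range, whether $H$ can be made explicit, or whether Poly-CP is closed under intersection.

\end{document}
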